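\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}

\title{Learning Expected Reward for Switched Linear Systems:\\ Linear in the Dimension, Polynomial in the Number of Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long one trajectory must be to learn the stationary expected reward of a switched linear dynamical system (SLDS). The system has Gaussian noise and $M$ convex regions in $\R^n$, and outside a ball its modes have squared norm at most $\gamma<1$. For accuracy $\epsilon$ and confidence $1-\delta$, Naeem and Pajic gave a bound of order $n/(\beta\epsilon^2\delta)$, in which $\beta$ is exponentially small in $n$. We prove that, up to a power of $\log M$, order $M^{2\cL}n\epsilon^{-2}\log(2/\delta)$ steps suffice, where $\cL=\sum_{k\ge1}\gamma^k/(1-\gamma^k)$. A lower bound for all estimators based on the observed rewards shows that the dependence on $n$, $\epsilon$ and $\delta$ is optimal. It also shows that the exponent $2\cL$ is optimal within a factor of two for every $\gamma$, and asymptotically exact as $\gamma\to1$.
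\end{abstract}

\section{Introduction}

Average-reward control requires evaluating a policy by the mean of its reward under the stationary law of the closed loop. When the dynamics are unknown, this mean is estimated by a time average. For a contraction driven by Gaussian noise, transport inequalities give dimension-free error bounds~\cite{DGW}. State-dependent switching makes the dynamics discontinuous, and that argument fails even if every mode is a contraction.

The closest earlier work is that of Naeem and Pajic~\cite{NP20}. They proved geometric ergodicity of SLDSs that are contractive outside a ball. Using the regeneration estimates of~\cite{LMN}, they bounded the sample complexity by a multiple of $n/(\beta(1-\gamma)\epsilon^2\delta)$ \cite[Theorem~3]{NP20}. Their minorization constant satisfies $\beta\le(2\pi)^{-n/2}$, so this bound is exponential in $n$. Their later work treats SLDSs through independent trajectories~\cite{NP22a}, or assumes a hyperboundedness estimate for the transition operator~\cite{NP22b}. General inequalities for geometrically ergodic chains~\cite{AB,W,DMNS} improve the dependence on $\delta$, but their constants again depend on a minorization constant or on a given mixing rate. The threshold models in~\cite{LRT} are bounded perturbations of a single stable linear map.

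We show that the relevant parameter is the number of regions. It enters through a power whose exponent we determine within a factor of two, and to leading order as $\gamma\to1$.

\subsection{Preliminaries and Background}

\paragraph{Notation.} The Euclidean and operator norms are written $\|\cdot\|$. Total variation is $d_{tv}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$, and $\Ent(g)=\E g\log g-\E g\log\E g$. For $\gamma\in(0,1)$ put
\[
v=\frac1{1-\gamma},\qquad a_k=\frac{\gamma^k}{1-\gamma^k},\qquad \cL=\sum_{k\ge1}a_k,\qquad
\kappa_k=\frac{a_k}{\gamma v}=\Big(\sum_{s=0}^{k-1}\gamma^{-s}\Big)^{-1}.
\]
The inequalities $k\gamma^{(k-1)/2}\le v(1-\gamma^k)\le k$ give
\begin{equation}\label{eq:L}
v\log v\le\cL\le v\log(2v),\qquad \sum_{k\ge1}\frac{\gamma^k}{(1-\gamma^k)^2}\le\frac{\pi^2}{6}v^2 .
\end{equation}
Throughout, $G\sim\mathcal N(0,\gamma vI_n)$ is independent of all other variables.

\paragraph{Background.} Fix a linear policy, and let $A_1,\dots,A_M$ be the closed-loop matrices. The state obeys
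\begin{equation}\label{eq:sys}
x_{t+1}=F(x_t)+w_t,\qquad F(x)=A_{\sigma(x)}x,\qquad w_t\ \text{i.i.d. }\mathcal N(0,I_n).
\end{equation}
Here $\sigma(x)=j$ on $\mathcal M_j$, and $\mathcal M_1,\dots,\mathcal M_M$ is a partition of $\R^n$ into $M\ge2$ nonempty convex Borel sets. This includes the polyhedral regions of~\cite{NP20}. We keep the stability assumption of that paper. Each mode $j$ is either \emph{contractive}, meaning $\|A_j\|^2\le\gamma$, or else is a \emph{core} mode, for which $\mathcal M_j\subset\{\|x\|\le\varrho\}$ and $\|A_j\|^2\le c$. Put $R=\sqrt c\,\varrho$, or $R=0$ if there is no core. The letter $C$ denotes positive constants that depend only on $\gamma$ and $R$ and may change from line to line.

The transition operator $\mathcal P$ satisfies $\mathcal P\|\cdot\|^2\le\gamma\|\cdot\|^2+n+R^2$, and balls are small sets. Hence there is a unique invariant law $\nu$, with finite second moment \cite[Theorem~1]{NP20}. We wish to learn $\rho=\int r\,d\nu$ for a $1$-Lipschitz reward $r$. After scaling, this covers the rewards $\sqrt{x^T\hat Px}$ of~\cite{NP20}.

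We use the Gaussian logarithmic Sobolev and concentration inequalities~\cite{BLM}, and the following three results.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave~\cite{Pr}.
\item[(F2)] If $X$ has a log-concave density with respect to the law of a standard Gaussian $Z$, then $\E\Psi(X-\E X)\le\E\Psi(Z)$ for every convex $\Psi$~\cite{Ha}.
\item[(F3)] If $\mu$ is the law of such an $X$, then $\mu$ and the probability measure proportional to $e^{\langle z,\cdot\rangle}\mu$ can be coupled at distance at most $\|z\|$ almost surely \cite[Proposition~1.1]{KMP}.
\end{itemize}
Let $Y=LX+y$, with $X$ as in (F2) and $LL^T\preceq sI_n$. For convex $\Psi$, bounded $g\ge0$ and $Z\sim\mathcal N(0,I_n)$,
\begin{equation}\label{eq:cx}
\E\Psi(Y-\E Y)\le\E\Psi(\sqrt s\,Z),\qquad
\|\Cov(Y,g(Y))\|^2\le2s\,\E g(Y)\,\Ent(g(Y)).
\end{equation}
The first bound follows from (F2) and Jensen's inequality. For the second, normalize $\E g(Y)=1$. The first bound and the variational formula for entropy give $\langle\lambda,\Cov(Y,g(Y))\rangle\le\Ent(g(Y))+s\|\lambda\|^2/2$, and we optimize over $\lambda$.

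We make three contributions. Section~\ref{sec:mix} proves a mixing estimate on the time scale $M^{2\cL+o(1)}$. Section~\ref{sec:learn} gives the main result, Theorem~\ref{thm:main}, on learning $\rho$. It also gives the lower bound, Theorem~\ref{thm:low}, whose systems are constructed in Section~\ref{sec:case}.

\section{Mixing of SLDSs with Convex Regions}\label{sec:mix}

Consider first $F(x)=\sqrt\gamma\,x$. The one-step laws from two antipodal points of norm $\sqrt n$ overlap by at most $e^{-\gamma n/2}$, although time averages converge quickly. We therefore compare the regions and noises of two trajectories instead of their states, in the spirit of asymptotic coupling~\cite{HMS}. Define the \emph{observation} $o_t$ to be $\sigma(x_t)$ if this mode is contractive, and $(\sigma(x_t),x_t)$ otherwise. The \emph{record} from time $t$ is $\mathcal R_t=(o_s,w_s)_{s\ge t}$.

For each pair $i\ne j$, choose a hyperplane $H_{ij}=H_{ji}$ that weakly separates $\mathcal M_i$ from $\mathcal M_j$. Let $\mathcal U$ contain one unit normal of each, and also the coordinate vectors if $n<M$. Thus $|\mathcal U|\le M^2$. With $\theta=\gamma^{1/4}$, define
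\[
d_k(x)=\max|\langle\ell,A_{j_k}\cdots A_{j_1}x\rangle|,\qquad
V(x)=\frac{\|x\|}{\sqrt n}+\sup_{k\ge0}\theta^{-k}d_k(x).
\]
The maximum is over $\ell\in\mathcal U$ and contractive modes $j_1,\dots,j_k$. This is a norm of the Rota--Strang type~\cite{RS}. It satisfies $V(x)\le2\|x\|$, and $V(A_jx)\le\theta V(x)$ for contractive $j$. Consequently
\begin{equation}\label{eq:drift}
V(x_t)\le\theta^tV(x_0)+Z_t,\qquad Z_t=\sum_{s=0}^{t-1}\theta^{t-1-s}\big(V(w_s)+2R\big).
\end{equation}
The Gaussian maximal inequality gives $\E V(w_0)\le1+\sum_k\theta^k\sqrt{2\log(2M^{k+2})}$. By Gaussian concentration and the triangle inequality for the sub-Gaussian norm, we can fix $b=C\sqrt{\log M}\ge1$ such that
\begin{equation}\label{eq:b}
\E e^{Z_t^2/b^2}\le2\quad\text{and}\quad\E Z_t\le b\qquad\text{for all }t.
\end{equation}

\begin{theorem}\label{thm:mix}
There is an integer $\tau\le CM^{2\cL}(\log M)^{v+2}$ such that, for all $x\in\R^n$ and $t\ge1$,
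\[
d_{tv}\big(\Prob_x(\mathcal R_t\in\cdot),\Prob_\nu(\mathcal R_t\in\cdot)\big)\le8\,(1+V(x))\,e^{-\sqrt{t/\tau}}.
\]
\end{theorem}

The proof works with the state before noise is added, $y_t=F(x_t)$. Write $\Prob^y$ for the law of the chain with $y_0=y$, so that $x_1=y+w_0$, and write $\mathcal Q$ for the transition operator of $(y_t)$. The bound \eqref{eq:drift} also holds for $(y_t)$. In particular, $V(x_t)$ and $V(y_t)$ have stationary means at most $b$. Let $\mathcal H$ be the set of functions $y\mapsto\Prob^y(\mathcal R_1\in E)$. The Markov property gives $\mathcal Q\mathcal H\subset\mathcal H$.

To separate the effect of the starting point, write $y_t=e_t+z_t$ with $(e_0,z_0)=(y,0)$ and
\[
(e_{t+1},z_{t+1})=
\begin{cases}
(A_je_t,\ A_j(z_t+w_t))&\text{if }j=\sigma(x_{t+1})\text{ is contractive},\\
(0,\ F(x_{t+1}))&\text{otherwise}.
\end{cases}
\]
Then $V(e_t)\le\theta^tV(y)$ and $V(z_t)\le Z_t$. Given $T\ge2$, let $\mu_y$ be the law obtained by drawing $z_T$ under $\Prob^y$ and then applying $T$ steps of $\mathcal Q$ to it. The next two claims are proved in the Appendix.

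\begin{claim}\label{cl:reg}
Every $h\in\mathcal H$ satisfies $|h(y)-h(y')|\le M^2\sum_{k\ge0}d_k(y-y')$.
\end{claim}

\begin{claim}\label{cl:overlap}
Let $\mathcal G$ be a partition of $\R^n$ into $M'$ convex Borel cells, with $a_T\log M'\le1$. For all $y,y'$, the laws $\mu_y$ and $\mu_{y'}$ can be coupled to lie in the same cell with probability at least $p:=C^{-1}M^{-2\cL}(\log M)^{-v}$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Fix $u\ge1$, and put $\xi=pe^{-u}$ and $B=b/\xi$. Choose $1\le k\le Cu\log M$ such that
\begin{equation}\label{eq:tail}
2BM^2\sum_{i\ge k}\theta^i\le\xi .
\end{equation}
At most $M^{k+2}$ linear functionals appear in $d_0,\dots,d_{k-1}$. For each, divide $[-B,B]$ into $\lceil2BkM^2/\xi\rceil$ equal intervals, and add the two remaining rays. The intersections of the preimages form a convex partition $\mathcal G$ with $\log\log M'\le Cu\log^2M$. Since $a_T\le v\gamma^T$, there is $T\le Cu\log^2M$ with $T\ge\max(k,2)$ and $a_T\log M'\le1$.

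Let $\osc(h)$ be the oscillation of $h\in\mathcal H$ on $\{V\le B\}$. We make three observations.
\begin{itemize}
\item By Claim~\ref{cl:reg} and \eqref{eq:tail}, the values of $h$ at two points of $\{V\le B\}$ in the same cell differ by at most $2\xi$.
\item If $V(y)\le B$, the same two facts give $|\mathcal Q^Th(y_T)-\mathcal Q^Th(z_T)|\le\xi$. Hence $|\mathcal Q^{2T}h(y)-\int h\,d\mu_y|\le\xi$.
\item We have $\int V\,d\mu_y\le\E Z_{2T}\le b$, so $\mu_y(V>B)\le\xi$.
\end{itemize}
Together with Claim~\ref{cl:overlap}, these give
\[
\osc(\mathcal Q^{2T}h)\le(1-p)\osc(h)+6\xi .
\]
Iterating, $\osc(\mathcal Q^sh)\le7e^{-u}$ for all $s\ge2T\lceil u/p\rceil$. Choose $\tau=\lceil Cp^{-1}\log^2M\rceil$, independent of $u$, so that $2T\lceil u/p\rceil+1\le u^2\tau$ and $\theta^\tau\le1/2$.

The theorem is trivial for $t<\tau$. Otherwise take $u=\sqrt{t/\tau}$, and write $\Prob_x(\mathcal R_t\in E)=\mathcal Q^{t-1}h(F(x))$ with $h\in\mathcal H$. The stationary probability of $V(y_0)>B$ is at most $e^{-u}$. So if $V(F(x))\le B$, the distance in the theorem is at most $8e^{-u}$. If $V(F(x))>B$, then $V(x)+2R>be^u$. Since $b\ge\max(1,2R)$ by \eqref{eq:b}, this implies $1+V(x)>e^u$, and the bound is again trivial.
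\end{proof}

\section{Non-Asymptotic Bounds for Learning the Expected Reward}\label{sec:learn}

The record determines the state up to a geometrically decaying error. Theorem~\ref{thm:mix} therefore controls Lipschitz rewards as well.

\begin{theorem}\label{thm:main}
Let $r$ be $1$-Lipschitz, $x_0=x$, $0<\epsilon\le\sqrt n$ and $0<\delta<1$. If
\[
N\ \ge\ C\,M^{2\cL}(\log M)^{v+3}\left(\frac{n\log(2/\delta)}{\epsilon^2}+\|x\|^2\right),
\]
then $\big|\frac1N\sum_{t=0}^{N-1}r(x_t)-\rho\big|\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

For the converse, put
\[
\cL_-=\cL+\big(\sqrt{\cL}-2\sqrt v\big)_+^2 .
\]

\begin{theorem}\label{thm:low}
For every $\gamma\in(0,1)$ and $\alpha<\cL_-$ there is $M_0$ with the following property. Let $n\ge M\ge M_0$, $0<\epsilon\le1$, $0<\delta\le1/8$, $r(x)=\|x\|$ and $x_0=0$. Suppose an estimator based on $r(x_0),\dots,r(x_{N-1})$ is within $\epsilon$ of $\rho$ with probability at least $1-\delta$, for every system \eqref{eq:sys} with at most $M$ convex regions and only contractive modes. Then
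\[
N\ \ge\ M^{\alpha}\,\frac{n\log(2/\delta)}{\epsilon^2}.
\]
\end{theorem}

Both proofs are in the Appendix. By \eqref{eq:L},
\[
\frac{\cL_-}{2\cL}\ \ge\ \max\Big\{\frac12,\ 1-\frac2{\sqrt{\log v}}\Big\}.
\]
Hence the best exponent of $M$ in a bound valid for all dimensions is asymptotic to $\frac{2}{1-\gamma}\log\frac1{1-\gamma}$ as $\gamma\to1$.

\subsection{Discussion: Why the Series Appears Twice}

Given the past observations, convexity makes the state a mean plus a fluctuation that is dominated by a Gaussian, as in \eqref{eq:cx}. The system can store information in either part, and the proof of Claim~\ref{cl:overlap} removes them in turn.

Each choice of a region adds at most $2v\log M$ to the expected squared norm of the conditional mean. Steering this mean to zero is a linear-quadratic control problem. In relative entropy, the choice made $k$ steps before the deadline costs $a_k\log M$.

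The two trajectories must then follow a common sequence of regions while their fluctuations are forgotten. A reverse hypercontractive inequality shows that the $k$th common choice also costs $a_k\log M$. Each stage thus contributes a factor $M^{\cL}$.

\section{Case Studies}\label{sec:case}

\paragraph{Two regions, one of them not convex.} Let $F=0$ on the centered ball of radius $(1+\sqrt v)\sqrt n/2$, and let $F(x)=\sqrt\gamma\,x$ outside it. From $x_0=0$, the states are independent standard Gaussians until they leave the ball. From $x_0\sim\mathcal N(0,vI_n)$, they follow a stationary autoregression until they enter it. By Gaussian concentration, for $N\le e^{n/C}$ the two time averages of $\|x_t\|$ differ by at least $(\sqrt v-1)\sqrt n/2$, with probability tending to one as $n\to\infty$. So no bound polynomial in $n$ and $\|x_0\|$ holds for arbitrary regions, which a footnote of~\cite{NP20} also allows.

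\paragraph{A slow system with convex regions.} Fix integers $k,m$ and numbers $\eta\in(0,\gamma)$ and $p\in(0,1/2)$. Split the state as
\[
x=(\zeta,S,U,H,Y)\in\R^2\times\R^k\times\R^m\times\R^m\times\R^{n-2m-k-2}.
\]
Let $\Gamma_p\subset\R^2$ consist of the origin and the points with polar angle in $[0,2\pi p)$. Put
\[
h=\sqrt{2(1-\eta)v\log m},\qquad \Delta=2v\sqrt{2\cL\log m},\qquad
\vartheta_i=\frac{\gamma^{i/2}}{1-\gamma^i}\quad(1\le i\le k).
\]
Call the state \emph{on} if $\zeta\notin\Gamma_p$, $\langle\vartheta,S\rangle\le\Delta$ and $\max_iH^{(i)}\ge h$. Otherwise call it \emph{off}. Let $D$ set the largest coordinate of a vector to zero, with ties broken by the smallest index. Define
\begin{equation}\label{eq:slow}
F(x)=\sqrt\gamma\cdot
\begin{cases}
\big(0,\ 0,\ U,\ D(H),\ Y\big)&\text{if on},\\[2pt]
\big(0,\ (\max_iU^{(i)},S^{(1)},\dots,S^{(k-1)}),\ D(U),\ 0,\ 0\big)&\text{if off}.
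\end{cases}
\end{equation}

The complement of $\Gamma_p$ is a disjoint union of two convex sectors. Split the on set by sector and by the largest coordinate of $H$. Split the off set by the first condition that fails, by sector, and by the largest coordinate of $U$. This gives at most $2m+5m$ convex regions. On each, $F$ is linear with norm at most $\sqrt\gamma$.

To stay on after a long off period, the noise must first cancel the maxima stored in the shift register $S$. It must then produce a large coordinate of $H$ at every step, while the variance of $H$ grows from $1$ to $v$. These are the two costs in the discussion above. The sector $\Gamma_p$ forces the system off with probability $p$ at each step, and $Y$ makes the two phases visible in the reward.

\section{Conclusion}

For a fixed number of convex regions, the stationary reward of an SLDS can be learned from one trajectory of length $O(n\epsilon^{-2}\log(2/\delta))$. The worst-case price of $M$ regions is a power of $M$ with exponent between $\cL_-$ and $2\cL$. We have not determined the exact exponent for fixed $\gamma$, nor optimized the dependence of $C$ on $\gamma$ and $R$. When $M$ is exponential in $n$, bounds based on minorization may be smaller than ours. Whether estimators that observe the full state can improve on Theorem~\ref{thm:low} is also left open.

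\section*{Appendix}

\subsection*{Proof of Claim~\ref{cl:reg}}
\begin{proof}
If $n<M$, then $|h(y)-h(y')|\le d_{tv}(\mathcal N(y,I_n),\mathcal N(y',I_n))\le\|y-y'\|\le\sqrt M\,d_0(y-y')$.

Let $n\ge M$. An interior point of $\mathcal M_i$ lies on none of the $M-1$ hyperplanes $H_{ij}$, and some line through it is parallel to all of them. This line meets no other region, so $\mathcal M_i$ is unbounded. Core regions therefore have empty interior. Being convex, they are Lebesgue null, and are almost surely not visited at times $t\ge1$.

Drive the two chains by the same noise. If their regions agree at times $1,\dots,k$, then $x_{k+1}-x'_{k+1}$ is a product of $k$ contractive matrices applied to $y-y'$. A first disagreement at time $k+1$ thus puts $x_{k+1}$ within distance $d_k(y-y')$ of some $H_{ij}$. The standard normal density is below $1/2$, so this has probability at most $M^2d_k(y-y')$. Sum over $k$.
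\end{proof}

Claim~\ref{cl:overlap} rests on two further claims. The first uses the control representation of exponential integrals, as in~\cite{BD}.

\begin{claim}\label{cl:steer}
Put $J=\cL\log M+R^2\cL/(2\gamma v)$. For every $y$ and $T$ there is a vector $\bar m$ with $\|\bar m\|^2\le2J$ such that
\[
-\log\E^ye^{-\Psi(z_T)}\le\E\Psi(G)+\langle\bar m,\E\nabla\Psi(G)\rangle+J
\]
for every smooth $\Psi\ge0$ with $0\preceq\nabla^2\Psi\preceq I_n$.
\end{claim}

\begin{proof}
Define a controlled chain by replacing $w_t$ with $w_t+u_t$ in all recursions, for $0\le t<T$. Here
\[
u_t=-\kappa_{T-t+1}m_t,\qquad m_t=\tilde\E[z_t\mid\mathcal O_t],
\]
where $\tilde\E$ refers to the controlled chain and $\mathcal O_t$ is generated by its observations $o_1,\dots,o_t$. Note that $m_0=0$ and that $e_t$ is $\mathcal O_t$-measurable.

Condition on $\mathcal O_t$. Let $t_0\in[1,t]$ be the last time of a core visit, or $t_0=0$ if there is none. The observations determine $z_{t_0}$ and all subsequent matrices and controls. Hence $x_{t_0+1},\dots,x_t$ are affine functions of $X=(w_{t_0},\dots,w_{t-1})$. Since the regions are convex, $X$ is a standard Gaussian conditioned on a convex set. Moreover, $z_t$ equals $LX$ plus a known vector, with $LL^T\preceq\sum_{s\ge1}\gamma^sI_n=\gamma vI_n$. So \eqref{eq:cx} applies conditionally to $z_t$ with $s=\gamma v$, and to $Y=z_t+u_t+w_t$ with $s=\gamma v+1=v$.

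Let $q_j$ be the conditional probability that $\sigma(x_{t+1})=j$, and let $Y_j$ be the conditional mean of $Y$ on that event. Taking $g$ to be its indicator in \eqref{eq:cx} gives $\|Y_j-m_t-u_t\|^2\le2v\log(1/q_j)$. Therefore
\[
\sum_jq_j\|Y_j\|^2\le\|m_t+u_t\|^2+2v\log M .
\]
In a contractive mode $m_{t+1}=A_jY_j$, and in a core mode $\|m_{t+1}\|\le R$. Hence
\[
\tilde\E\|m_{t+1}\|^2\le\gamma\,\tilde\E\|m_t+u_t\|^2+2\gamma v\log M+R^2 .
\]
Since $\kappa_{k+1}=\gamma\kappa_k/(1+\gamma\kappa_k)$, we have $\kappa_{k+1}^2+\gamma\kappa_k(1-\kappa_{k+1})^2=\kappa_{k+1}$. With $k=T-t$ this yields
\[
\tilde\E\big[\|u_t\|^2+\kappa_k\|m_{t+1}\|^2\big]\le\kappa_{k+1}\tilde\E\|m_t\|^2+\kappa_k(2\gamma v\log M+R^2).
\]
Summing over $t$ and using $\kappa_1=1$, we obtain
\begin{equation}\label{eq:energy}
\tilde\E\Big[\sum_{t<T}\|u_t\|^2+\|m_T\|^2\Big]\le2J .
\end{equation}

The law of $(w_t+u_t)_{t<T}$ has relative entropy $\frac12\tilde\E\sum_t\|u_t\|^2$ with respect to the standard Gaussian. The variational formula for entropy gives
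\[
-\log\E^ye^{-\Psi(z_T)}\le\tilde\E\Psi(z_T)+\tfrac12\tilde\E\sum_t\|u_t\|^2 .
\]
Put $\bar m=\tilde\E m_T$. By \eqref{eq:cx} and $\nabla^2\Psi\preceq I_n$,
\[
\tilde\E\Psi(z_T)\le\tilde\E\Psi(m_T+G)\le\E\Psi(G)+\langle\bar m,\E\nabla\Psi(G)\rangle+\tfrac12\tilde\E\|m_T\|^2 .
\]
Both assertions now follow from \eqref{eq:energy}.
\end{proof}

For $t=1$, the next claim is a case of Borell's reverse hypercontractivity~\cite{Bo}. We need it for a chain conditioned on arbitrarily many convex constraints. The proof adapts the reverse logarithmic Sobolev argument of Bakry and Ledoux~\cite{BL}; see~\cite{AC} for related discrete-time estimates. Its last step is the known passage from a logarithmic Sobolev inequality to reverse hypercontractivity~\cite{MOS}.

\begin{claim}\label{cl:rev}
Let $K_1,\dots,K_t$ be convex sets of positive Lebesgue measure, and let $B_1,\dots,B_{t-1}$ be matrices with $\|B_s\|^2\le\gamma$. For the chain $x_1=y+w_0$, $x_{s+1}=B_sx_s+w_s$, put
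\[
p_t(y)=\Prob(x_t\in K_t\mid x_s\in K_s\text{ for all }s<t).
\]
Then $\E\log p_t(G)\ge(1+a_t)\log\E p_t(G)$.
\end{claim}

\begin{proof}
For $s<t$ let $\chi_s(x)=\mathbf 1_{K_s}(x)\,\Prob(x_i\in K_i\text{ for }s<i<t\mid x_s=x)$, and let $\chi_t=1$. These functions are log-concave by (F1). Put $y_0=y$ and $y_s=B_sx_s$. Under the conditioning the chain is Markov, and $x_s$ is drawn from $T_s(y_{s-1},\cdot)$, where
\[
T_s(y,dx)\propto e^{-\|x-y\|^2/2}\chi_s(x)\,dx .
\]
For bounded $g\ge0$, differentiation gives $\nabla T_sg(y)=\Cov_{T_s(y,\cdot)}(x,g(x))$. Hence
\begin{equation}\label{eq:grad}
\|\nabla T_sg\|^2\le2\,T_sg\;\Ent_{T_s}(g),\qquad \|\nabla T_sg\|\le T_s\|\nabla g\| .
\end{equation}
The first inequality is \eqref{eq:cx}. The second holds when $g$ has a bounded continuous gradient: couple $T_s(y,\cdot)$ and $T_s(y',\cdot)$ by (F3), and let $y'\to y$.

Define $h_t=T_t\mathbf 1_{K_t}$ and $h_s=T_s(h_{s+1}\circ B_s)$, so that $h_1=p_t$. These functions are smooth, take values in $(0,1]$, and have bounded gradients by the first inequality in \eqref{eq:grad}. With expectations taken in the conditioned chain, put
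\[
I_s=\E\,\frac{\|\nabla h_s\|^2}{h_s}(y_{s-1}),\qquad E_s=\E\,(h_s\log h_s)(y_{s-1}),\qquad E_{t+1}=0 .
\]
The first inequality in \eqref{eq:grad} gives $I_s\le2(E_{s+1}-E_s)$. The second, with Cauchy--Schwarz, gives $I_s\le\gamma I_{s+1}$ for $s<t$. Thus $I_1/\kappa_t\le\sum_sI_s\le-2E_1$. For $\psi=-\log p_t$, this says
\[
\|\nabla\psi\|^2\le2\kappa_t\psi .
\]
In particular, $\psi$ grows at most quadratically.

Let $\Lambda(\lambda)=-\log\E e^{-\lambda\psi(G)}$. The logarithmic Sobolev inequality for $G$ reads $\Ent(e^f)\le\frac{\gamma v}2\E\|\nabla f\|^2e^f$. With $f=-\lambda\psi$, it gives $\Lambda-\lambda\Lambda'\le a_t\lambda^2\Lambda'$. So $(\lambda^{-1}+a_t)\Lambda(\lambda)$ is nondecreasing for $\lambda>0$. Its limit at zero is $\E\psi(G)$, and therefore $\E\psi(G)\le(1+a_t)\Lambda(1)$.
\end{proof}

\subsection*{Proof of Claim~\ref{cl:overlap}}
\begin{proof}
Let $\bar m,\bar m'$ be the vectors that Claim~\ref{cl:steer} gives for $y,y'$, and put
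\[
W=\{x:\langle\bar m,x\rangle\ge-1,\ \langle\bar m',x\rangle\ge-1\}.
\]
This convex set contains every point whose projection on the span of $\bar m,\bar m'$ has squared norm at most $1/(2J)$. As $G+w_0\sim\mathcal N(0,vI_n)$,
\begin{equation}\label{eq:W}
\Prob(G+w_0\in W)\ge1-e^{-1/(4vJ)}\ge(1+4vJ)^{-1}.
\end{equation}

Number the last $T$ steps in the definition of $\mu_y$ as $1,\dots,T$, and encode them by a word. For $s<T$, the $s$th letter is $\sigma(x_s)$. The $T$th letter consists of $\sigma(x_T)$ and the cell of $\mathcal G$ containing $F(x_T)$. The word stops at its first core letter or at time $T$, whichever comes first. Each letter confines $x_s$ to a convex set. Intersect the first of these sets with $W$, and discard the words for which one of the sets is null.

For a remaining word $\omega$, let
\[
\Psi_\omega(z)=-\log\Prob^z(\text{the word is }\omega,\ x_1\in W).
\]
This function is smooth, and it is convex by (F1). Conditioning on the event in its definition, we have $\nabla\Psi_\omega(z)=z-\E[x_1\mid\cdot\,]$ and $\nabla^2\Psi_\omega=I_n-\Cov(x_1\mid\cdot\,)\preceq I_n$. Since $x_1\in W$ on that event and $\E G=0$,
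\[
\langle\bar m,\E\nabla\Psi_\omega(G)\rangle\le1,\qquad\langle\bar m',\E\nabla\Psi_\omega(G)\rangle\le1 .
\]

All modes before the last letter are contractive. Thus $\Psi_\omega=-\sum_{s\le|\omega|}\log p_s$, with each $p_s$ as in Claim~\ref{cl:rev}. Put $q_s(\omega)=\E p_s(G)$, which depends only on the first $s$ letters. Claims~\ref{cl:steer} and~\ref{cl:rev} show that, from either starting point, the word $\omega$ has probability at least
\begin{equation}\label{eq:common}
e^{-J-1}\prod_{s\le|\omega|}q_s(\omega)^{1+a_s}.
\end{equation}

For a fixed prefix, the sum of $q_s$ over the $s$th letter is $1$ if $s\ge2$, and is the probability in \eqref{eq:W} if $s=1$. There are at most $M$ letters at each time $s<T$, and at most $MM'$ at time $T$. For $K$ nonnegative numbers, $\sum q^{1+a}\ge K^{-a}(\sum q)^{1+a}$. Apply this backwards along the tree of words. A word that stops early has continuation factor $1$, which is at least the bound used for the other prefixes. Since $1+a_1=v$ and $a_T\log M'\le1$, the sum of \eqref{eq:common} over $\omega$ is at least
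\[
e^{-J-2}M^{-\cL}(1+4vJ)^{-v}\ \ge\ C^{-1}M^{-2\cL}(\log M)^{-v}.
\]

The two stopped paths can therefore be coupled to have the same word with this probability. If the word has length $T$, the endpoints lie in the same cell. If it stops at $s<T$, then $\|y_s\|,\|y_s'\|\le R$. In that case a maximal coupling of the next step merges the chains with probability at least $\Prob(|\mathcal N(0,1)|\ge R)$, which changes only $C$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Assume $r(0)=0$, and put $f=(r-\rho)/\sqrt n$.

\emph{Step 1: decay of the bias.} Let $t\ge1$ and $s=\lceil t/2\rceil$. Set $\tilde x_s=0$. For $i\ge s$, set $\tilde x_{i+1}=A_{\sigma(x_i)}\tilde x_i+w_i$ in a contractive mode, and $\tilde x_{i+1}=F(x_i)+w_i$ in a core mode. Then $\tilde x_t$ is a function of $\mathcal R_s$. Under any initial law,
\[
\|x_t-\tilde x_t\|\le\gamma^{(t-s)/2}\|x_s\|,\qquad\E\|\tilde x_t\|^2\le Cn .
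\]
Also $\E\|x_s\|\le\sqrt n\,(b+V(x))$ under both $\Prob_x$ and $\Prob_\nu$. Couple the two laws of $\mathcal R_s$ maximally. Theorem~\ref{thm:mix} and Cauchy--Schwarz give
\[
|\mathcal P^tf(x)|\le C\,(b+V(x))\,e^{-\frac14\sqrt{t/\tau}},
\]
and this also holds for $t=0$. Hence $g=\sum_{k\ge0}\mathcal P^{k\tau}f$ satisfies $g-\mathcal P^\tau g=f$ and $|g|\le C(b+V)$.

\emph{Step 2: one residue class.} Fix $0\le i<\tau$ and let $X_k=x_{i+k\tau}$. Let $K$ be the number of $k\ge0$ with $i+k\tau<N$. The hypothesis on $N$ ensures $K+1\le3N/\tau$ and $V(x)^2\le b^2N/\tau$. We have
\[
S_i:=\sum_{k<K}f(X_k)=g(X_0)-g(X_K)+\sum_{k=1}^KD_k,\qquad D_k=g(X_k)-\mathcal P^\tau g(X_{k-1}).
\]
Put $U=\sum_{k=0}^K(b+V(X_k))^2$. By \eqref{eq:drift}, $V(X_0)\le V(x)+Z^{(0)}$ and $V(X_k)\le\frac12V(X_{k-1})+Z^{(k)}$, where the $Z^{(k)}$ are independent and satisfy \eqref{eq:b}. Thus $U\le C\big(b^2N/\tau+\sum_{k\le K}(Z^{(k)})^2\big)$. By Jensen's inequality,
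\begin{equation}\label{eq:U}
\E e^{sU}\le e^{Csb^2N/\tau}\qquad\text{for }0\le s\le1/(Cb^2).
\end{equation}

The bound on $g$ gives
\[
\sum_{k=1}^K\big(D_k^2+\E[D_k^2\mid X_{k-1}]\big)\le CU,\qquad|\lambda(g(X_0)-g(X_K))|\le1+C\lambda^2U .
\]
The $D_k$ are martingale differences, and $e^{z-z^2/2}\le1+z+z^2/2$ for real $z$. As in~\cite{De}, it follows that $\E\exp(\lambda\sum_kD_k-C\lambda^2U)\le1$ for all real $\lambda$. Apply this with $2\lambda$, and use Cauchy--Schwarz and \eqref{eq:U}. We get
\[
\E e^{\lambda S_i}\le\exp\big(1+C\lambda^2b^2N/\tau\big)\qquad\text{for }|\lambda|\le1/(Cb).
\]

\emph{Step 3: averaging.} By Jensen's inequality, the same bound holds for $\tau^{-1}\sum_iS_i=\tau^{-1}\sum_{t<N}f(x_t)$. Take $\lambda=\pm\epsilon/(C'b^2\sqrt n)$ with $C'$ large, which is admissible because $\epsilon\le\sqrt n$. Markov's inequality gives
\[
\Prob_x\Big(\Big|\frac1N\sum_{t<N}r(x_t)-\rho\Big|>\epsilon\Big)\le6\exp\Big(-\frac{N\epsilon^2}{Cb^2\tau n}\Big).
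\]
Finally, $b^2\tau\le CM^{2\cL}(\log M)^{v+3}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:low}}
\begin{proof}
Fix $\alpha'$ with $\max(\alpha,0)<\alpha'<\cL_-$, and write $\cL_k=\sum_{i\le k}a_i$. Choose $k$ large and then $\eta\in(0,\gamma)$ small, so that
\[
\beta_1=\Big(\sqrt{(1-\eta)\cL_k}-2\sqrt{v\cL/\cL_k}\Big)_+^2,\qquad\beta_2=(1-\eta)\cL_k-\eta k
\]
satisfy $\beta_1+\beta_2>\alpha'$. Use the system \eqref{eq:slow} with $m=\lfloor M/\log M\rfloor$, and let $\rho(p)$ be its stationary reward. For large $M$ it has at most $M$ regions. In this proof constants may also depend on $k$ and $\eta$. All limits are as $M\to\infty$, uniformly in $n\ge M$.

\emph{Step 1: a retained block has a large coordinate.} Let $l=\lceil\log^2m\rceil$, and start from a vector in $\R^m$ of expected norm at most $C\sqrt m$. Repeat the following $l$ times: zero at most one coordinate, multiply by $\sqrt\gamma$, and add fresh noise. Outside at most $l$ coordinates, the result equals $\gamma^{l/2}$ times the initial vector, plus a vector of independent $\mathcal N(0,v(1-\gamma^l))$ variables.

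The first term has norm at most one, except with probability $C\gamma^{l/2}\sqrt m$. The number of coordinates of the second term above $h+1$ is binomial with mean $m^{\eta-o(1)}$. So the final maximum is at least $h$, except with a probability $\iota_m$ that decays faster than every power of $m$. This applies to $U_t$ in stationarity, and to a block that always follows the on rule for $H$.

\emph{Step 2: for $p=p_1:=m^{-\alpha'}$ the system is usually off.} Let a block start from a standard Gaussian vector and follow the on rule for $H$. Let $q_j$ be the probability that its first $j$ maxima are all at least $h$. Fix the sequence of maximizing indices. The $i$th selected value is then a Gaussian sum of variance at most $v(1-\gamma^i)$. These sums use disjoint noise variables, because a selected coordinate is zeroed. A union bound over the index sequences gives
\[
q_j\le\prod_{i\le j}m\exp\Big(-\frac{h^2}{2v(1-\gamma^i)}\Big)=m^{\eta j-(1-\eta)\cL_j}.
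\]
Thus $q_k\le m^{-\beta_2}$, and $q_1\to0$ since $\eta<\gamma$.

Consider the stationary chain. Let $E_t$ be the event that it is off at time $t-1$ and that $\langle\vartheta,S_t\rangle\le\Delta$. Put $g=\Prob(E_t)$. On $E_t$, the block $H_t$ is fresh noise. Also, $E_t$ is independent of the noise entering $H$ and $\zeta$ at times $t,t+1,\dots$. So a run of on states starts at $t$ and lasts at least $j$ steps with probability at most $gq_j(1-p)^j$. Summing over the age of the current run,
\begin{equation}\label{eq:on}
\nu(\text{on})\le g\,(kq_1+q_k/p).
\end{equation}

To bound $g$, suppose first that the chain is off at all times $t-k,\dots,t-1$, and that the maximum of $U$ is at least $h$ at these times. Then $S_t^{(i)}\ge\gamma^{i/2}h+N_i$, where $N_i$ is the noise accumulated along the register. As functions of the noise, the $N_i$ are independent $\mathcal N(0,v(1-\gamma^i))$ variables. Hence $\langle\vartheta,S_t\rangle\ge h\cL_k+\sum_i\vartheta_iN_i$, and the last sum has variance $v\cL_k$. This part of $E_t$ has probability at most
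\[
\exp\Big(-\frac{(h\cL_k-\Delta)_+^2}{2v\cL_k}\Big)=m^{-\beta_1}.
\]
On the rest of $E_t$, either the maximum of $U$ is below $h$ at one of these times, or an on-to-off transition occurs among them. By stationarity, such a transition at a given time is as likely as an off-to-on transition, whose probability is at most $gq_1$. Therefore
\[
g\le m^{-\beta_1}+k\iota_m+kgq_1,
\]
and $g\le2m^{-\beta_1}$ for large $M$. Now \eqref{eq:on} gives $\nu(\text{on})\to0$.

In stationarity, $\E\|x\|^2\le vn$ and $\E\|(S,U)\|^2\le v(m+k)=o(n)$. In an off state, $\|F(x)\|\le\|(S,U)\|$. It follows that
\[
\rho(p_1)\le\sqrt n+\E_\nu\|F(x)\|\le(1+o(1))\sqrt n .
\]

\emph{Step 3: for $p=p_0:=m^{-3\cL}$ the system is usually on.} Start with $\zeta_0$ and $S_0$ standard Gaussian, with $U_0=0$ and $Y_0=0$, and with $H_0$ obtained from zero by $l$ steps of the on rule. While the chain stays on, $\zeta_t$ and $S_t$ are fresh noise, and $H_t$ follows the on rule. By \eqref{eq:L}, a standard Gaussian $S$ satisfies
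\[
\Prob(\langle\vartheta,S\rangle>\Delta)\le m^{-24\cL/\pi^2}\le m^{-2.4\cL}.
\]
So the chain is on at all times up to $t_1=\lceil m^{2.2\cL}\rceil$, except with probability at most
\[
(t_1+1)(p_0+m^{-2.4\cL}+\iota_m)=o(1).
\]
Theorem~\ref{thm:mix} applies with $\tau\le m^{2\cL+o(1)}$ and $\E V(x_0)\le C\sqrt m$. Taking $t=t_1$ shows that $\nu(\text{on})\to1$.

If the stationary chain is on at time $t-1$, then $Y_t$ is the $Y$-component of $w_{t-1}+\sqrt\gamma\,w_{t-2}+\sqrt\gamma\,F(x_{t-2})$. The $Y$-components of these two noises are independent of $x_{t-2}$ and of the event of being on. Shifting a symmetric random vector cannot decrease its expected norm. Hence
\[
\rho(p_0)\ge(1-o(1))\sqrt{(1+\gamma)n}.
\]

\emph{Step 4: two systems that are hard to distinguish.} For large $M$ we have $\rho(p_0)-\rho(p_1)\ge\sqrt n/C_1$, with $C_1$ a constant. Divide $[\log p_0,\log p_1]$ into $\lfloor\sqrt n/(3C_1\epsilon)\rfloor$ equal intervals. The endpoints of one of them give $p<p'\le p_1$ with
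\[
|\rho(p)-\rho(p')|\ge3\epsilon,\qquad\frac{p'}p-1\le\frac{C\epsilon\log m}{\sqrt n}.
\]
For $t\ge1$, the indicators of $\zeta_t\in\Gamma_p$ are independent Bernoulli$(p)$ variables. They are independent of the radii $\|\zeta_t\|$ and of all other noise. The reward sequence is a function of the indicators, the radii and the other noise, and this function does not depend on $p$. The relative entropy between the two laws of the rewards thus satisfies
\[
\mathrm{KL}\le N\,\frac{(p'-p)^2}{p(1-p)}\le\frac{CN\epsilon^2\log^2m}{m^{\alpha'}n}.
\]
The estimator yields a test between the two systems with both error probabilities at most $\delta$. The Bretagnolle--Huber inequality \cite[Theorem~2.2]{Ts} gives $\delta\ge\frac14e^{-\mathrm{KL}}$. For $\delta\le1/8$ we have $\log(1/(4\delta))\ge\frac14\log(2/\delta)$. Therefore, for large $M$,
\[
N\ge\frac{m^{\alpha'}}{C\log^2m}\cdot\frac{n\log(2/\delta)}{\epsilon^2}\ge M^\alpha\,\frac{n\log(2/\delta)}{\epsilon^2}.\qedhere
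\]
\end{proof}

\end{document}
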